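# Limits of Honesty among Competitors without Payments or a Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitors can be induced to learn together by side payments or by a trusted server. Dorner et al. (2023) give a mechanism of each kind: the first needs no server, and the second needs no money. We show that in general one cannot remove both. If players can only post public messages, then with any bounded number of rounds nobody learns anything at any Nash equilibrium. Our main theorem removes the bound on the number of rounds for a class of mean estimation problems. It shows that the benefit of a conversation is at most a constant times what the players can gain by cheating, with a constant independent of its length. Consequently, whenever players weigh their own error above their rivals' average error, there is a Bernoulli problem on which every public equilibrium has constant error for every number $N$ of players, while either payments or a server give $O(1/N)$. We also construct an infinite-dimensional problem on which public conversation alone achieves $O(1/N)$.

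## 1 Introduction

A firm that pools data with its rivals wants an accurate model for itself and inaccurate models for them. Dorner, Konstantinov, Pashaliev and Vechev (2023), DKPV below, turned this conflict into a game and showed that plain averaging collapses. They then repaired mean estimation in two ways. Their Theorem 5.1 fines suspicious updates and, as they point out, can be run on a public channel with no server. Their Theorem 5.2 uses no money, but needs a server that sends each player a differently degraded estimate.

It is natural to try to dispense with both, since a long conversation has a currency of its own: the information not yet disclosed. The players' data are correlated, so lies can be detected statistically and punished by ending the exchange. Disclosure can proceed in tiny steps, and the end can be random, so that nobody faces a last round. Random endings rescue rational secret sharing (Halpern and Teague, 2004), and unbounded conversations can achieve more than bounded ones (Forges, 1990a; Aumann and Hart, 2003).

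**Contributions.** We first show that bounded conversations transmit nothing useful, for any strictly convex loss and any degree of competition (Theorem 4.1). This follows by backward induction.

Our main result concerns conversations with no last round (Theorem 5.1). It covers mean estimation from finite-valued data whose law is affine in the mean, provided that players welcome each other's disclosures. The proviso is automatic for two players. We prove

$$\text{total reduction in error}\ \le\ K\times\text{total gain available from cheating},$$

with $K$ independent of the protocol and its length. Exact equilibria therefore teach nothing, and slowing the exchange cannot make the temptation to cheat vanish. In place of the last round, the proof uses an extreme point of the set of beliefs from which learning could continue.

For Bernoulli data this gives a separation between constant error with neither resource and $O(1/N)$ with either one (Corollary 5.2 and Proposition 6.1). Finally, we show that some restriction on the data is necessary: with infinitely many coordinates, both resources can be removed (Theorem 6.2).

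## 2 Related work

**Incentives in collaborative learning.** The closest work is DKPV. Their impossibility result, Corollary 4.2, concerns one round of averaging with additive attacks and linear defenses. Later mechanisms use payments (Chakarov et al., 2024; Chen and Wang, 2026) or a center that decides what each player receives (Chen et al., 2023; Colin-Mourre et al., 2026; see also Brânzei et al., 2018). We bound what any public protocol can achieve without these resources.

**Cheap talk.** The closest economic result is due to Goltsman and Pavlov (2014). They give conditions under which Cournot duopolists with independent private costs cannot communicate by cheap talk, although a mediator helps. Dai and Merotto (2026) compare mediation with one round of public messages, and Paes Leme et al. (2023) study conversations to which players commit. Our players cannot commit and have correlated data, so their reports can be tested against each other.

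We use the martingale description of conversations (Aumann and Hart, 1986, 2003; Amitai, 1996) and the device of moving correlation into the payoffs (Myerson, 1985). To our knowledge, the bound uniform in length and its proof are new. With enough players and *private* channels, cheap talk can often replace a mediator (Forges, 1990b; Gerardi, 2004), so it matters that our channel is public.

**Rational secret sharing.** Halpern and Teague (2004) show that protocols with a known deadline unravel, and Theorem 4.1 adapts this idea to learning. Kol and Naor (2008) extend such impossibilities to some protocols of unbounded length. That literature concerns authenticated shares of a secret, whereas our players can fabricate data and learn by degrees.

## 3 Competitive learning on a public channel

### 3.1 General framework

**Formal setup.** An unknown distribution $\mathcal D$ is drawn from a common prior, and each of $N\ge2$ players receives a private dataset $x^i$. In each round $t=1,2,\dots$, the players simultaneously post messages $m_t^i$ from a standard Borel space, such as $\mathbb R^d$. An independent public random number $\xi_t$ is then drawn. We write $H_t$ for the transcript after round $t$. The number of rounds $T$ may be infinite, and early stopping is modeled by blank messages.

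**Players' strategies.** A strategy draws each message from a law depending on $x^i$ and the transcript so far. It outputs a model $\theta^i$ based on $x^i$ and $H_T$. There are no other restrictions, computational or otherwise.

**Players' rewards.** Given a loss $f_{\mathcal D}\ge0$ and weights $\lambda_i>0$, player $i$ maximizes the expectation of

$$\mathcal R^i=\frac1{N-1}\sum_{j\ne i}f_{\mathcal D}(\theta^j)-\lambda_if_{\mathcal D}(\theta^i).$$

For mean estimation, $f_{\mathcal D}(\theta)=\|\theta-\mu\|^2$, and this is the reward of DKPV. We consider profiles with finite expected losses.

Let $R_i$ be the supremum of what player $i$ can gain by deviating alone. The *exploitability* of a profile is $R=\sum_iR_i$, so Nash equilibria are the profiles with $R=0$. The *benefit* $G$ is the sum over players of the reduction in expected loss relative to learning optimally alone.

DKPV use no prior and restrict the strategies. Our protocols may exploit the prior, and so may our deviations, which lie outside their attack class. Section 6 checks that payments and servers remain effective in this richer game.

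### 3.2 Affine models

**Definition 1.** A mean estimation problem is *affine* if the following hold.

- The prior $\pi$ of $\mu$ has compact support that affinely spans $\mathbb R^d$.
- Given $\mu$, the datasets are i.i.d. elements of a finite set $\mathcal X$.
- For each $s\in\mathcal X$, the probability $P(s\mid\mu)$ is positive and affine in $\mu$ on that support.

We set $z_s(\mu)=P(s\mid\mu)/P(s)$ and $\kappa=\max_{s,s',\mu}z_s(\mu)/z_{s'}(\mu)$.

Subject to positivity, examples include one Bernoulli or categorical sample under any prior, and any finite-valued dataset under two hypotheses about $\mu$. Another is a case of DKPV's heterogeneous model: each player belongs to one of $d+1$ known finite populations with affinely independent means, the proportions are unknown, and the player sees $n$ samples from its population.

Our running example is the *Bernoulli problem*. Here $\mu$ is uniform on $[\frac12-a,\frac12+a]$ with $0<a\le\frac14$, and each player sees one Bernoulli$(\mu)$ sample. Then $\kappa=(1+2a)/(1-2a)$. With $\sigma_0^2=a^2/3$, a player learning alone has mean squared error (MSE) $e_1=\sigma_0^2-4\sigma_0^4$. Pooling all data gives MSE $e_N\le1/(4N)$.

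## 4 A bounded number of rounds

**Theorem 4.1.** Let $T<\infty$ and let every $f_{\mathcal D}$ be strictly convex. Assume that the joint law of $(x^1,\dots,x^N)$ has the same null sets as the product of its marginals. Then, for all $\lambda_i>0$ and at every Nash equilibrium, each $\theta^i$ is almost surely the best model that player $i$ can compute from $x^i$ alone.

The assumption holds for affine models and for nondegenerate Gaussian data. The theorem also covers publicly posted gradients of strongly convex objectives. Intuitively, in the last round that matters a player receives everything it needs whatever it posts, so it may as well post a fake. The proof is in Appendix A.

## 5 Beyond bounded conversations

Theorem 4.1 leaves open both random endings and protocols whose exploitability tends to zero as they get longer. The next result excludes both.

**Theorem 5.1.** For every affine problem and every $N\ge2$ there is a finite threshold $\lambda_0$ with the following property. If all $\lambda_i>\lambda_0$, there is a finite $K$ such that

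$$G\le KR$$

for every $T\le\infty$ and every strategy profile in which the players output their posterior means. In particular, $G=0$ at every Nash equilibrium.

The constant $K$ depends only on the problem, $N$ and the $\lambda_i$. If $N=2$, then $\lambda_0=0$. If $d=1$, then $\lambda_0\le\kappa^{14}$ for all $N$.

The condition $\lambda_i>\lambda_0$ makes any disclosure by another player welcome to player $i$, even though its rivals hear it too. The theorem thus applies where cooperation looks easiest, and no finite $\lambda_i$ is large enough to escape it.

The proof, in Appendix B, tracks the public beliefs about the datasets. Near equilibrium, three deviations impose three constraints.

1. **No player can multiply the flow of information.** Otherwise it would ignore its data and steer toward the informative branches.
2. **No player's message can cut off the flow.** Its sender would rather post a fake and keep listening.
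3. **Beliefs must travel.** A fixed share of the information must be exchanged after beliefs have moved a fixed distance. Otherwise faking is almost free.

Now consider the beliefs from which learning is possible at negligible exploitability, and start at a suitable extreme one. By the second constraint, beliefs cannot move outward. Being martingales, they then rarely move far in any direction. By the first, these rare moves carry little information. This contradicts the third.

**Corollary 5.2.** Let $\lambda>1$, and choose $a$ in the Bernoulli problem so that $\kappa^{14}<\lambda$. For every $N\ge2$ and all $\lambda_i\ge\lambda$, every player has MSE exactly $e_1$ at every Nash equilibrium, for every $T\le\infty$.

Theorem 5.1 also shows that extra rounds cannot make side payments arbitrarily small.

**Corollary 5.3.** In the setting of Theorem 5.1, suppose that a profile becomes a Nash equilibrium when each player pays an amount in $[-b,b]$ determined by the transcript. Then $b\ge G/(2NK)$, for any $T$.

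Indeed, the players output posterior means at such an equilibrium, and $R_i\le2b$ once the payments are removed.

## 6 Mechanisms that restore honesty

### 6.1 Payments or a server

Simple analogues of DKPV's two mechanisms work on the problem of Corollary 5.2. The first is standard peer prediction (Miller et al., 2005).

**Proposition 6.1.** Fix $a$ and $\lambda>0$ in the Bernoulli problem, let all $\lambda_i\ge\lambda$, and let $N$ be sufficiently large. Honest reporting in one round is a Nash equilibrium with MSE $O(1/N)$ under either of the following:

- (a) a public channel with suitable budget-balanced payments;
- (b) a suitable server with private channels and no payments.

### 6.2 An inexhaustible supply of information

Now take independent copies $\mu_1,\mu_2,\dots$ of the Bernoulli problem, with loss $\sum_t2^{-t}(\theta_t-\mu_t)^2$. After rescaling, this is mean estimation in $\ell^2$ with finite variance.

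**Theorem 6.2.** Fix $a$ and $\lambda>1$, let all $\lambda_i\ge\lambda$, and let $N$ be sufficiently large. This problem has a public conversation without payments that is an exact Nash equilibrium with MSE $O(1/N)$. Restricted to the first $d$ coordinates, it has $d$ rounds, MSE $O(1/N)$ and $R_i=O(2^{-d}N^{-2})$.

The players reveal one coordinate per round and occasionally stop after a disagreement, as in the trigger strategies of Green and Porter (1984). Both results are proved in Appendix C.

## 7 Conclusion

The mechanisms of DKPV cannot be improved to a general method that uses only public messages and no money. In the affine problems we cover, arbitrarily long interaction cannot even drive the incentive to cheat to zero while retaining a fixed benefit.

We leave open unbounded conversations for Gaussian and other non-affine finite-dimensional models, and for $N\ge3$ with some $\lambda_i\le\lambda_0$. Our constant $K$ comes from compactness and is not explicit. It must grow with $N$, since one honest round of the Bernoulli problem has $R_i=O(N^{-2})$.

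## Appendix A. Proof on bounded conversations

*Proof of Theorem 4.1.* Fix an equilibrium. Include each player's private randomness in $x^i$, so that its strategy is deterministic. Let $Q$ be the law under which the $x^i$ are independent with their true marginals. On the data and public randomness, $Q$ has the same null sets as the true law. Under $Q$ the $x^i$ remain independent given $H_t$, because each message depends only on its sender's data and the past.

We use the following uniqueness property. Any model $\tilde\theta^j$ computed from $(x^j,H_T)$ and fresh randomness has expected loss at least that of $\theta^j$. Equality forces $\tilde\theta^j=\theta^j$ almost surely, since otherwise their midpoint would be a profitable deviation.

We show by downward induction on $t$ that every $\theta^j$ is almost surely a function of $(x^j,H_t)$. This holds for $t=T$. Suppose it holds for some $t\ge1$, and write

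$$\theta^j=\varphi_j\big(x^j,H_{t-1},(m_t^k)_{k\ne j},\xi_t\big).$$

Let player $i$ deviate after round $t-1$. It draws $\tilde x^i$ from the $Q$-conditional law of $x^i$ given $H_{t-1}$, and thereafter posts as if it held $\tilde x^i$. Under $Q$, this replacement preserves the joint law of the other datasets and the transcript. Hence, almost surely under either law, each rival $j$ outputs $\tilde\theta^j$, the value of $\varphi_j$ with $m_t^i$ resampled.

Player $i$ still sees the others' true round-$t$ messages, so it can output the same $\theta^i$ as before. Each rival could have computed $\tilde\theta^j$ itself in undisturbed play. By the uniqueness property, the deviation is profitable unless $\tilde\theta^j=\theta^j$ almost surely for all $j\ne i$.

Resampling $\xi_t$ inside $\varphi_j$ preserves the expected loss, so it also leaves $\theta^j$ unchanged. Under $Q$ and given $(x^j,H_{t-1})$, the remaining arguments of $\varphi_j$ are independent. Resampling them one after another shows that $\theta^j$ equals a conditionally independent copy of itself. It is therefore a function of $(x^j,H_{t-1})$.

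At $t=0$, the model $\theta^j$ is optimal and uses only local information. Uniqueness removes its dependence on private randomness. ∎

## Appendix B. Proofs on conversations of any length

**Outlook.** We first express rewards through public beliefs. Lemmas B.2–B.4 then establish the three constraints of Section 5, and Section B.4 combines them. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the problem, $N$ and the $\lambda_i$.

### B.1 Public beliefs

No expected reward changes if we draw $\mu,x^1,\dots,x^N$ independently from their marginals and multiply every loss by $\prod_kz_{x^k}(\mu)$. We also need games that begin in mid-conversation. Let $\Delta$ be the probability simplex on $\mathcal X$, with the Euclidean norm.

A *weighted conversation* starts with a public signal $H_0$. Given $H_0$, the datasets are independent with laws $p_1^0,\dots,p_N^0\in\Delta$. The mean $\mu\sim\pi$ is independent of all of these. Losses are weighted as above, and the players follow a profile in which each final estimate minimizes its owner's expected weighted loss. Expectations in this appendix refer to this law. We take $T=\infty$, padding with blank messages if necessary.

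Let $p_k^t$ be the law of $x^k$ given $H_t$. By induction on $t$, given $H_t$ the datasets are independent, and so are the next round's messages. Moreover, $p_k^{t+1}$ is a function of $(H_t,m_{t+1}^k)$. The process $p^t=(p_k^t)_k$ is a bounded martingale. Given $H_\infty$, the datasets are independent with the limit laws $p_k^\infty$.

Let $\bar\mu$ be the prior mean. Each $z_s$ is affine with $\pi$-mean one, so there is a linear map $q$ such that

$$z_r(\mu):=\sum_sr(s)z_s(\mu)=1+\langle q(r),\mu-\bar\mu\rangle\qquad(r\in\Delta).$$

Put $q_k^t=q(p_k^t)$. We measure the information in one round, and the information still to come, by

$$v_{k,t}=\mathbb E\big[\|q_k^{t+1}-q_k^t\|^2\mid H_t\big],\qquad v_t=\sum_kv_{k,t},\qquad D_t=\mathbb E\big[\|q^\infty-q^t\|^2\mid H_t\big].$$

Set $D=\mathbb ED_0$ and $D_\infty=0$. For a stopping time $\tau$ and an event $A$ determined by $H_\tau$, orthogonality of martingale increments gives

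$$\mathbb E[D_\tau\mathbf 1_A]=\mathbb E\Big[\mathbf 1_A\sum_{t\ge\tau}v_t\Big].\tag{1}$$

### B.2 Rewards as functions of beliefs

For $p\in\Delta^N$, let $p[k{:}r]$ be $p$ with $p_k$ replaced by $r$. We identify $s\in\mathcal X$ with its point mass. Define

$$w_p=\prod_kz_{p_k},\qquad M(p)=\int w_p\,d\pi,\qquad\theta(p)=\frac1{M(p)}\int\mu\,w_p\,d\pi.$$

At final beliefs $p$, player $j$ with data $s$ outputs $\theta(p[j{:}s])$. Its expected weighted loss, and the reward of player $i$, are

$$L_j(p)=\sum_sp_j(s)\int\|\theta(p[j{:}s])-\mu\|^2w_{p[j:s]}\,d\pi,\qquad V_i=\frac1{N-1}\sum_{j\ne i}L_j-\lambda_iL_i.$$

Suppose that $j$ acts on $p$, while the data of some $k\ne j$ really have law $r$. Its loss is then $L_j(p[k{:}r])+B_{jk}(r,p)$, where

$$B_{jk}(r,p)=\sum_sp_j(s)\,M(p[k{:}r][j{:}s])\,\big\|\theta(p[k{:}r][j{:}s])-\theta(p[j{:}s])\big\|^2.$$

This total loss is linear in $r$ and equals $L_j(p)$ at $r=p_k$. So for a random $r$ with mean $p_k$,

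$$L_j(p)-\mathbb EL_j(p[k{:}r])=\mathbb EB_{jk}(r,p)\qquad(j\ne k).\tag{2}$$

For $j=k$ the left side is zero, since $L_k$ is linear in $p_k$.

If player $i$ has data of law $r$ and estimates optimally, while its rivals act on $p$, its reward is

$$U_i(r,p)=V_i(p[i{:}r])+\frac1{N-1}\sum_{j\ne i}B_{ji}(r,p).\tag{3}$$

This too is linear in $r$.

We define $\lambda_0$ as the least nonnegative number such that

$$\frac1{N-1}\sum_{j\ne i,k}B_{jk}(r,p)\le\lambda_0B_{ik}(r,p)\qquad\text{for all }i\ne k,\ r,\ p.$$

**Lemma B.1.** We have $c\|q(r)-q(p_k)\|^2\le B_{jk}(r,p)\le C\|q(r)-q(p_k)\|^2$, so $\lambda_0<\infty$. If $N=2$, then $\lambda_0=0$. If $d=1$, then $\lambda_0\le\kappa^{14}$.

*Proof.* Fix $s$ and put $w=z_s\prod_{l\ne j,k}z_{p_l}$, which lies between positive constants. Write $M,\theta$ and $M',\theta'$ for the masses and means of $z_rw\,d\pi$ and $z_{p_k}w\,d\pi$.

The affine function $g=z_r/M-z_{p_k}/M'$ satisfies $\int gw\,d\pi=0$ and $\int\mu gw\,d\pi=\theta-\theta'$. If $u$ is its gradient, then $\int g^2w\,d\pi=\langle u,\theta-\theta'\rangle$. Since the support of $\pi$ spans, $\|u\|\le C\|g\|_{L^2(\pi)}$. Thus $\|\theta-\theta'\|$ and $\|g\|_{L^2(\pi)}$ agree up to constants.

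The normalization $z\mapsto z/\int zw\,d\pi$ has inverse $y\mapsto y/\int y\,d\pi$. Both maps are Lipschitz on the functions involved, because the denominators are bounded below. Hence $\|g\|_{L^2(\pi)}$ and $\|q(r)-q(p_k)\|$ also agree up to constants, which proves the first claim. For $N=2$, the sum defining $\lambda_0$ is empty.

For $d=1$, direct calculation gives

$$M(\theta-\theta')^2=(q(r)-q(p_k))^2\frac{J^2}{MM'^2},\qquad J=\frac12\iint(\mu-\mu')^2w(\mu)w(\mu')\,d\pi(\mu)\,d\pi(\mu').$$

The weights $w$ in a summand of $B_{jk}$ and a summand of $B_{ik}$ differ in two factors, so their ratio lies in $[\kappa^{-2},\kappa^2]$. Hence $J^2$ changes by a factor of at most $\kappa^8$, and $MM'^2$ by a factor of at most $\kappa^6$. Averaging gives $B_{jk}\le\kappa^{14}B_{ik}$. ∎

From now on, assume that all $\lambda_i>\lambda_0$. By (2) and Lemma B.1, a mean-preserving randomization of $p_k$ with $k\ne i$ raises the expectation of $V_i$ by between $c$ and $C$ times the variance of $q(p_k)$. A randomization of $p_i$ cannot raise it.

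The beliefs move independently within a round, so we may update them one at a time. Summing over rounds and using bounded convergence gives

$$\mathbb E[V_i(p^\infty)\mid H_t]\le V_i(p^t)+CD_t.\tag{4}$$

For fixed $r$, the same argument and (3) give

$$\mathbb E[U_i(r,p^\infty)\mid H_t]\ge V_i(p^t[i{:}r])+c\,\mathbb E\Big[\|q_i^\infty-q(r)\|^2+\sum_{k\ne i}\|q_k^\infty-q_k^t\|^2\;\Big|\;H_t\Big].\tag{5}$$

Likewise $G=\sum_j\mathbb E[L_j(p^0)-L_j(p^\infty)]\le CD$. It therefore suffices to bound $D$ by a multiple of $R$.

### B.3 Three deviations

Player $i$ *fabricates* if it ignores its data and draws each message from the conditional law of $m_{t+1}^i$ given $H_t$. It still uses its true data for its own estimate. Fabrication leaves the joint law of the transcript and the other datasets unchanged.

A *tilt* for player $i$ is a bounded positive martingale $Z$ with $Z_0=1$ such that $Z_{t+1}$ is a function of $(H_t,m_{t+1}^i)$.

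**Lemma B.2.** If a tilt $Z$ is constant after a stopping time $\beta$, then $\mathbb E[Z_\beta D_\beta]\le C(D+R)$. The constant does not depend on $Z$.

*Proof.* Let player $i$ fabricate, with its message law multiplied by $Z_{t+1}/Z_t$. The transcript and the other datasets then have density $Z_\infty$ with respect to their original law. In particular, the rivals' estimates are still given by the formulas of Section B.2. The deviator earns $\mathbb E[Z_\infty U_i(p_i^0,p^\infty)]$.

The tilt does not change the conditional law of the others' next messages given $H_t$. So the derivation of (5) applies under the tilted law, and the deviator earns at least

$$\mathbb EV_i(p^0)+c\,\mathbb E\big[Z_\infty\|q^\infty-q^0\|^2\big].$$

By (4), its original reward is at most $\mathbb EV_i(p^0)+CD$. Hence $\mathbb E[Z_\infty\|q^\infty-q^0\|^2]\le C(D+R)$. Finally, $Z_\infty=Z_\beta$ and $\mathbb E[\|q^\infty-q^0\|^2\mid H_\beta]\ge D_\beta$. ∎

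**Lemma B.3.** Let $E_0,E_1,\dots$ be disjoint events, with $E_t$ determined by $(H_t,m_{t+1}^i)$. Put $\eta_t=\mathbb P(E_t\mid H_t)$. Then

$$\sum_t\mathbb E\big[\eta_t(v_{i,t}+D_{t+1})\big]\le C\Big(R+\sum_t\mathbb E[\mathbf 1_{E_t}D_{t+1}]\Big).\tag{6}$$

In particular, every stopping time $\nu$ satisfies

$$\mathbb ED_\nu\le C(R+\mathbb ED_{\nu+1}).\tag{7}$$

*Proof.* Let player $i$ follow its strategy until it is about to post a message that triggers some $E_t$. It discards that message and fabricates from that round on.

Condition on $H_t$ and the discarded message, and let $r$ be the resulting law of $x^i$. With $r$ held fixed, put $W=\mathbb E[V_i(p^{t+1}[i{:}r])\mid H_t]$. Apply (5) at time $t+1$ and average. The deviation earns at least

$$W+c\big(v_{i,t}+\mathbb E[D_{t+1}\mid H_t]\big).$$

Here we used that $\mathbb E[\|q_i^\infty-q(r)\|^2\mid H_t]$ is at least the conditional variance of $q_i^\infty$.

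Had the player posted the message, we would have $p_i^{t+1}=r$. By (4) and the independence of the messages, it would have earned at most

$$W+C\,\mathbb E[D_{t+1}\mid H_t,m_{t+1}^i].$$

Subtract, multiply by $\mathbf 1_{E_t}$, take expectations and sum over $t$. Play is unchanged if no event is triggered, and the total gain is at most $R$. This proves (6).

For (7), take $E_t=\{\nu=t\}$ for each player and use $D_t=v_t+\mathbb E[D_{t+1}\mid H_t]$. ∎

**Lemma B.4.** We have $D\le C\big(R+\mathbb E\sum_t\|p^t-p^0\|\,v_t\big)$.

*Proof.* Let player $i$ fabricate throughout, and put $\hat p^t=p^t[i{:}p_i^0]$. By (3) and Lemma B.1,

$$c\,\mathbb E\|q_i^\infty-q_i^0\|^2\le R_i+\mathbb E\big[V_i(p^\infty)-V_i(\hat p^\infty)\big].\tag{8}$$

Also by (3), $V_i(p^\infty)\le U_i(p_i^\infty,\hat p^\infty)$ and $V_i(\hat p^\infty)=U_i(p_i^0,\hat p^\infty)$. By linearity of $U_i$, the last term of (8) is at most $\sum_s\mathbb E[X_\infty^sF_\infty^s]$, where

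$$X_t^s=p_i^t(s)-p_i^0(s),\qquad F_t^s=U_i(s,\hat p^t).$$

Consider $U_i(s,\cdot)$ as a function of one belief $p_k$ with $k\ne i$. The loss of player $k$ contributes a linear function. Every other loss contributes a function of $q(p_k)$ with uniformly bounded second derivatives. Updating one belief at a time therefore gives

$$\big|\mathbb E[F_{t+1}^s\mid H_t]-F_t^s\big|\le Cv_t.$$

Given $H_t$, the variables $X_{t+1}^s$ and $F_{t+1}^s$ are independent. Hence

$$\mathbb E\big[X_{t+1}^sF_{t+1}^s-X_t^sF_t^s\mid H_t\big]=X_t^s\big(\mathbb E[F_{t+1}^s\mid H_t]-F_t^s\big)\le C\|p^t-p^0\|\,v_t.$$

Since $X_0^s=0$, summing over $t$, $s$ and $i$ proves the claim. ∎

### B.4 Proof of Theorem 5.1

**Critical beliefs.** Call $p\in\Delta^N$ *critical* if there is a sequence of weighted conversations with

$$D>0,\qquad R/D\to0,\qquad\operatorname{ess\,sup}\|p^0-p\|\to0.$$

The set $S$ of critical points is closed. Every $p\notin S$ has a neighborhood $O$ and a constant $K_O$ such that $D\le K_OR$ for all weighted conversations starting in $O$.

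Let $F$ be a compact set disjoint from $S$. We claim that there is a $K_F$ such that, for every weighted conversation and stopping time $\tau$,

$$\mathbb E\big[D_\tau\mathbf 1\{p^\tau\in F\}\big]\le K_FR.\tag{9}$$

Cover $F$ by finitely many neighborhoods $O$ as above. For each, condition on $A=\{\tau<\infty,\ p^\tau\in O\}$, if this has positive probability. The continuation is a weighted conversation with initial signal $H_\tau$. Its exploitability is at most $R/\mathbb P(A)$, because a player can wait until $\tau$ and deviate only on $A$. Thus $\mathbb E[D_\tau\mathbf 1_A]\le K_OR$, and summing gives (9).

If $S$ is empty, then (9) with $F=\Delta^N$ and $\tau=0$ proves the theorem. Suppose that $S$ is not empty.

**An extreme critical belief.** Choose $p_1^*$ of largest norm among the first coordinates of points in $S$. Among points of $S$ with first coordinate $p_1^*$, choose a second coordinate $p_2^*$ of largest norm, and so on. This defines $p^*\in S$. Fix a sequence of conversations witnessing that $p^*$ is critical. All asymptotics below are along this sequence.

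Call a sequence of stopping times *negligible* if $\mathbb ED_\tau=o(D)$. The minimum of finitely many negligible times is negligible. Define

$$\tau_i(\delta)=\inf\{t:\|p_i^t-p_i^*\|\ge\delta\}.$$

We prove by induction on $i$ that $\tau_i(\delta)$ is negligible for every $\delta>0$. Assume this for all earlier players, and fix $\delta,\epsilon>0$.

**Step 1: little information follows an outward move.** By compactness and the choice of $p^*$, there is a $\delta'>0$ for which

$$F=\big\{p:\ \|p_k-p_k^*\|\le\delta'\text{ for all }k<i,\quad\|p_i\|^2\ge\|p_i^*\|^2+\epsilon\big\}$$

is disjoint from $S$. Put

$$\rho=\min_{k<i}\tau_k(\delta'),\qquad\omega=\inf\{t:\|p_i^t\|^2\ge\|p_i^*\|^2+\epsilon\},\qquad\alpha=\rho\wedge\omega,$$

with $\rho=\infty$ if $i=1$. If $\omega<\rho$, then $p^\omega\in F$. So (9) gives $\mathbb ED_\alpha\le\mathbb ED_\rho+K_FR=o(D)$, and $\alpha$ is negligible.

**Step 2: outward moves are unlikely while information flows.** Apply Lemma B.3 to the events $E_t=\{\alpha>t,\ \omega=t+1\}$. On $E_t$ we have $\alpha=t+1$, so (6) and Step 1 give $\sum_t\mathbb E[\eta_tD_{t+1}]=o(D)$.

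Define the stopping time $\nu=\inf\{t:\eta_0+\dots+\eta_t>\epsilon\}$. Exchanging the order of summation and using (1),

$$\sum_t\mathbb E[\eta_tD_{t+1}]=\mathbb E\sum_uv_u\sum_{t<u}\eta_t\ \ge\ \epsilon\,\mathbb ED_{\nu+1}.$$

By (7), $\nu$ is negligible.

**Step 3: player $i$ can bet on the remaining moves.** Let $\ell(r)=\langle p_i^*,p_i^*-r\rangle$. This function is affine, is bounded by $1$ in absolute value on $\Delta$, and satisfies

$$2\ell(r)=\|r-p_i^*\|^2+\|p_i^*\|^2-\|r\|^2.\tag{10}$$

Write $\tau=\tau_i(\delta)$ and $\beta=\tau\wedge\alpha\wedge\nu$, and define

$$Y_t=\ell\big(p_i^{t\wedge\beta}\big)+2\epsilon+\sum_{u<t\wedge\beta}(\mathbf 1_{E_u}-\eta_u).$$

This is a martingale, and $Y_{t+1}$ is a function of $(H_t,m_{t+1}^i)$. The $\eta_u$ in the sum total at most $\epsilon$, so $Y$ is bounded. Far enough along the sequence, $\omega\ge1$ and $Y_0\le3\epsilon$.

We check that $Y$ is then positive. If $t\wedge\beta<\omega$, then (10) gives $\ell(p_i^{t\wedge\beta})\ge-\epsilon/2$, so $Y_t\ge\epsilon/2$. Otherwise $t\wedge\beta=\alpha=\omega$, the sum contains $\mathbf 1_{E_{\omega-1}}=1$, and $Y_t\ge\epsilon$. Hence $Z=Y/Y_0$ is a tilt that is constant after $\beta$.

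On $\{\tau<\alpha\wedge\nu\}$, equation (10) gives $Y_\beta\ge(\delta^2-\epsilon)/2+\epsilon\ge\delta^2/2$, so $Z_\beta\ge\delta^2/(6\epsilon)$. Using Lemma B.2 on this event and (1) on its complement,

$$\mathbb ED_\tau\le\frac{6\epsilon}{\delta^2}\,C(D+R)+\mathbb ED_{\alpha\wedge\nu}.$$

Thus $\limsup\mathbb ED_\tau/D\le6C\epsilon/\delta^2$. Neither $\tau$ nor $C$ depends on $\epsilon$, so $\tau$ is negligible. This completes the induction.

**The contradiction.** For any $\delta>0$, the time $\tau=\min_i\tau_i(\delta)$ is negligible. Far enough along the sequence, $\|p^t-p^0\|\le2\sqrt N\delta$ for all $t<\tau$. Lemma B.4 and (1) now give

$$D\le C\big(R+\delta D+\mathbb ED_\tau\big)=\big(C\delta+o(1)\big)D.$$

This is false for small $\delta$, so $S$ is empty and $G\le KR$. At a Nash equilibrium the players output posterior means and $R=0$, so $G=0$. ∎

## Appendix C. Proofs on the mechanisms

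Constants here may depend on $a$ and $\lambda$, but not on $N$. Any message other than $1$ is read as $0$, and player indices are cyclic.

**The effect of one lie.** Let $\bar\theta$ and $V$ be the posterior mean and variance of $\mu$ given all bits except $x^i$. Flipping $x^i$ moves the pooled posterior mean by $V/(\bar\theta(1-\bar\theta))\le16V/3$. Let $\bar x^{-i}$ be the average of the other bits. Jensen's inequality gives $\mathbb EV^2\le\mathbb E(\bar x^{-i}-\mu)^4=O(N^{-2})$.

The rise in MSE caused by a lie is the expected square of this move. It is therefore some $h_N=O(N^{-2})$, the same for both values of $x^i$ by symmetry. A lie also raises the probability of disagreeing with a given honest player from $\frac12-2\sigma_0^2$ to $\frac12+2\sigma_0^2$.

*Proof of Proposition 6.1.* (a) If $m^i\ne m^{i+1}$, player $i$ pays $h_N/(4\sigma_0^2)$ to player $i+2$. A lie changes neither the liar's information nor its receipts. It gains $h_N$ and costs $h_N$ in expectation. So honesty is an equilibrium, with MSE $e_N$.

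(b) The server sends player $i$ all reports, with one exception: if $m^i=m^{i+1}$, then with probability $1/N$ it sends only $m^{i+1}$. Define

$$u_==\mathbb E\big[\operatorname{Var}(\mu\mid x^i,x^{i+1})\,\mathbf 1\{x^i=x^{i+1}\}\mid x^i\big],$$

and define $u_{\ne}$ analogously. Using $\mathbb E(\mu-\frac12)^4=9\sigma_0^4/5$, we obtain

$$u_==\frac{\sigma_0^2}2+\frac{18\sigma_0^4}5-\frac{8\sigma_0^4}{1+4\sigma_0^2},\qquad u_{\ne}=\frac{\sigma_0^2}2-\frac{18\sigma_0^4}5.$$

Since $\sigma_0^2\le1/48$, we have $u_{\ne}>u_=$, which is why the server withholds after an agreement.

Withholding adds at most $u_=/N$ to the MSE of an honest player. It adds at least $(u_{\ne}-e_N)/N$ to that of a liar who estimates optimally. A lie therefore costs $\Omega(1/N)$.

The lie raises each rival's MSE by at most $h_N$, except for player $i-1$, whose test involves $m^i$ and whose MSE rises by at most $h_N+1/N$. The average rise is $O(N^{-2})$. So honesty is an equilibrium for large $N$, with MSE at most $e_N+1/N$. ∎

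*Proof of Theorem 6.2.* Put $g=(\lambda-1)(e_1-e_N)$ and $\phi=Nh_N/(4\sigma_0^2g)$. For large $N$, we have $g=\Omega(1)$, so $\phi=O(1/N)$ and $\phi\le1$.

In round $t$, everyone posts their $t$-th bit. The public randomness selects a uniform pair of players. If their posts differ, the conversation ends with probability $\phi$, and later messages are ignored. Players use the pooled posterior mean on the coordinates that were posted, and their own posterior mean on the rest.

Fix player $i$ and let the others comply. The coordinates are independent, so player $i$ faces a discounted decision problem with bounded rewards, in which the value of continuing does not depend on the past. Reaching round $t$ adds at least $2^{-t}g$ to its expected reward. The optimal value of continuing after round $t$ is therefore at least $2^{-t-1}g$.

A lie in round $t$ gains $2^{-t}h_N$ and raises the stopping probability by $\frac2N\cdot4\sigma_0^2\phi$. It thus forfeits at least

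$$2^{-t-1}g\cdot\frac{8\sigma_0^2\phi}N=2^{-t}h_N.$$

Honesty attains the maximum in the Bellman equation in every round, and so is a best response.

Coordinate $t$ is missed with probability at most $(t-1)\phi$. The MSE is therefore at most

$$e_N+e_1\phi\sum_{t\ge1}(t-1)2^{-t}=e_N+e_1\phi=O(1/N).$$

With only $d$ coordinates, the same comparison holds in every round $t<d$. Some best response then lies only in round $d$, so $R_i\le2^{-d}h_N$. ∎
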